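# Exact conditions for the empirical central limit theorem in $\mathbb L^p(\mu)$: one-point dependence versus mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le p<\infty$, a $\sigma$-finite measure $\mu$, a distribution function $F$ and a nonincreasing summable rate. We determine when $\sqrt n(F_n-F)$ converges in distribution in $\mathbb L^p(\mu)$ for every stationary sequence with marginal $F$ whose dependence coefficients are bounded by this rate. For strong mixing and absolute regularity, the answer is a single integral condition. For the weaker $\alpha$- and $\beta$-coefficients that involve only one future variable, the answer is the same if $p\le2$. If $p>2$, a second explicit condition must be added, even for ergodic sequences. When $\mu$ is finite, summability of the half-line $\alpha$-coefficients is enough for every $p<\infty$.

**Mathematics Subject Classification.** 60F17, 60G10, 62G30.

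**Keywords and phrases.** Empirical process, Sobolev balls, weak dependence, strong mixing, intermittent maps.

## 1. Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary real sequence with marginal distribution function $F$, and put $F_n(t)=n^{-1}\sum_{i=1}^n\mathbf 1_{X_i\le t}$. For $1\le p<\infty$ and a $\sigma$-finite measure $\mu$ on $\mathbb R$, we study
$$D_{p,n}(\mu)=\|F_n-F\|_{p,\mu}=\Big(\int|F_n-F|^p\,d\mu\Big)^{1/p}.$$
Set
$$h=F\wedge(1-F),\qquad M(u)=\mu(\{t:h(t)>u\}).$$
Since $F_n=F$ almost surely on $\{h=0\}$, we assume throughout that $\mu$ is carried by $\{h>0\}$.

Dedecker and Merlevède (2007) [7] identified $D_{p,n}(\mu)$ with the supremum of the centered empirical measure over a generalized Sobolev ball $W_{p',1}(\mu)$. The central limit theorem (CLT) in $\mathbb L^p(\mu)$ is then a uniform CLT over this ball. With the origin placed at a median, $M^{1/p}$ is the quantile function of the envelope of the ball, up to numerical factors. For $p\ge2$ and a square integrable envelope, they proved the CLT under conditions on *one-point* coefficients, which compare the conditional law of a single future variable with its marginal law.

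Let us review the known conditions, writing $(a_k)$ for a bound on the dependence coefficients, with $a_0=1$. For independent variables the right condition is $\int h^{p/2}d\mu<\infty$ (see Csörgő, Horváth and Shao (1993) [4]). For $p=1$ and Lebesgue measure, Dedecker and Merlevède (2017) [9] proved the CLT for ergodic sequences under the case $p=1$ of
$$A(\mu):=\int\Big(\sum_{k\ge0}a_k\wedge h(t)\Big)^{p/2}\mu(dt)<\infty.\tag{1.1}$$
Cuny (2017) [5] gave conditions of Maxwell–Woodroofe type for all finite $p$. For $p\ge2$, Bigot (2023) [1] proved the CLT for ergodic sequences, with the one-point $\beta$-coefficient used in [7], under
$$\sum_{k\ge0}\int_0^{a_k}M(u)^{2/p}du<\infty.\tag{1.2}$$
This is the condition of Doukhan, Massart and Rio (1994) [13] applied to the envelope. It is sharp for real sums (see also Bradley (1997) [2]), and it is sufficient for strongly mixing sequences in Hilbert spaces (Merlevède, Peligrad and Utev (1997) [15]). For $p>2$, however, it is too strong already for independent variables.

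We ask which triples $(F,\mu,(a_k))$ guarantee the CLT, and whether one-point coefficients guarantee as much as mixing coefficients with the same rate. For nonincreasing summable $(a_k)$, we show that (1.1) is necessary and sufficient for the CLT to hold for all mixing sequences with this rate and marginal $F$. The same is true of one-point coefficients when $p\le2$. When $p>2$, the exact requirement for one-point coefficients is (1.1) together with
$$B(\mu):=\sum_{k\ge1}\ \sup_{0<u<1}\ (a_k\wedge u)\,\psi_k(u)<\infty,\qquad \psi_k(u)=\min\big\{M(u)^{2/p},\,(ku)^{p/2-1}M(u)\big\}.\tag{1.3}$$

For example, let $p>2$, $a_k=(k+1)^{-\rho}$ with $\rho>1$, and $M(u)^{1/p}\asymp u^{-(\rho-1)/(2\rho)}|\log u|^{-b}$ near $0$. Condition (1.2) requires $b>1/2$. The exact condition is $b>1/p$ under mixing, and $b>1/\min(p,2\rho)$ under one-point dependence.

Section 2 contains the nonasymptotic bounds. Section 3 states the two characterizations and proves sufficiency. The examples giving necessity are built in Section 4. Section 5 treats the usual rates and intermittent maps.

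## 2. Moment and deviation bounds

We write $X_i=X_0\circ T^i$, where $T$ is an invertible measure-preserving transformation with invariant $\sigma$-algebra $\mathcal I$. Let $\mathcal M_i=T^{-i}(\mathcal M_0)$ be a nondecreasing filtration to which $(X_i)$ is adapted, and let $\mathbb E_i=\mathbb E(\cdot|\mathcal M_i)$. Put $Z_i(t)=\mathbf 1_{X_i\le t}-F(t)$ and $S_n=Z_1+\dots+Z_n$. Conditional expectations of functions of $X_i$ are computed from regular conditional distributions. We write $|g|_\infty=\sup_t|g(t)|$.

**Definition 1.** For $k\ge0$, let
$$\tau_{\mu,p,q}(k)=\big\|\,\|\mathbb E_0Z_k\|_{p,\mu}\big\|_q,\qquad \alpha(k)=\sup_t\|\mathbb E_0Z_k(t)\|_1,$$
$$\alpha_2(k)=\sup\big\{\|\mathbb P(E|\mathcal M_0)-\mathbb P(E)\|_1:\ E\in\sigma(X_i,X_l),\ i,l\ge k\big\}.$$
With $\beta(\cdot,\cdot)$ the coefficient of absolute regularity, let
$$\beta_1(k)=\beta(\mathcal M_0,\sigma(X_k)),\qquad\beta_\infty(k)=\beta(\mathcal M_0,\sigma(X_i,i\ge k)).$$

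The coefficient $\tau_{\mu,p,q}$ is that of [7], and $\alpha$ is the half-line coefficient studied by Dedecker and Prieur (2005) [10]. We have $\alpha\le\beta_1\le\beta_\infty$ and $\alpha\le\alpha_2\le\beta_\infty$. The coefficient $\mathbb E|\mathbb E_0Z_k|_\infty$ used in [1, 7] lies between $\alpha(k)$ and $\beta_1(k)$. Twice Rosenblatt's strong mixing coefficient lies between $\alpha_2(k)$ and $\beta_\infty(k)$.

**Definition 2.** A *rate* is a nonnegative, nonincreasing, summable sequence $(a_k)_{k\ge0}$ with $a_0=1$. We put $R(u)=\sum_{k\ge0}a_k\wedge u$, so that $A(\mu)=\int R(h)^{p/2}d\mu$.

**Theorem 1.** *Let $2\le p<\infty$ and $1<q<2$, and let $\mu$ be a probability measure. Then*
$$n\,\mathbb E D_{p,n}^2(\mu)\le C_{p,q}\sum_{k=0}^{n-1}\tau_{\mu,p,q}(k)^q\qquad\text{and}\qquad n\,\mathbb E D_{p,n}^2(\mu)\le C_p\sum_{k=0}^{n-1}\alpha(k).$$

**Theorem 2.** *Let $1\le p<\infty$, let $\mu$ be $\sigma$-finite, and let $(a_k)$ be a rate with $\alpha(k)\le a_k$ for all $k$. Suppose that $A(\mu)\le\eta$ for some $0<\eta\le1$, and that one of the following holds:*

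1. *$p\le2$;*
2. *$p>2$ and $B(\mu)\le\eta$;*
3. *$p>2$ and $\alpha_2(k)\le a_k$ for all $k$.*

*Then, for all $n\ge1$ and $x\ge1$,*
$$\mathbb P\big(\sqrt nD_{p,n}(\mu)>x\eta^{1/p}\big)\le C_p\,x^{-1/2}.\tag{2.1}$$

Below, $C$ depends only on $p$, and on $q$ where it appears. Put $k_j=2^j-1$ and $\bar a_j=a_{k_j}$. Every nonnegative nonincreasing sequence $(c_k)$ satisfies
$$\sum_{j\le J}2^jc_{k_j}\le2\sum_{k\le k_J}c_k.\quad\text{In particular,}\quad\sum_{j\ge0}2^j(\bar a_j\wedge u)\le2R(u).\tag{2.2}$$

We need three lemmas. The first is proved in the appendix.

**Lemma 1.** *Let $Y$ be a real random variable, $\mathcal M$ a $\sigma$-algebra, and $g=F_{Y|\mathcal M}-F_Y$.*

1. *We have $\mathbb E|g|_\infty^2\le2\sup_t\mathbb E|g(t)|$.*
2. *For $1\le s<\infty$ and any finite measure $\nu$,*
$$\mathbb E\|g\|_{s,\nu}\le C_s\,\nu(\mathbb R)^{1/s}\sup_{E\in\sigma(Y)}\|\mathbb P(E|\mathcal M)-\mathbb P(E)\|_1.$$

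The second combines an expansion of the squared norm, as in Dedecker and Merlevède (2015) [8], with a decomposition by lags in the manner of McLeish (1975) [14].

**Lemma 2.** *Let $2\le p<\infty$ and $1<q<2$. Let $W_0$ be an $\mathcal M_0$-measurable variable with values in the unit ball of $\mathbb L^p(\nu)$, and put $W_i=W_0\circ T^i$ and $\gamma_k=\mathbb E\|\mathbb E_0W_k\|_{p,\nu}^q$. Then*
$$\mathbb E\|W_1+\dots+W_n\|_{p,\nu}^2\le Cn\sum_{k<n}\gamma_k.$$

*Proof.* Write $\|\cdot\|=\|\cdot\|_{p,\nu}$ and $r=q/(q-1)>2$. We use two standard facts (see Pinelis (1994) [16]). The derivative of $\Phi=\|\cdot\|^2$ is $2(p-1)$-Lipschitz. Also, martingale differences in $\mathbb L^p(\nu)$ satisfy
$$\Big\|\,\big\|\textstyle\sum_i d_i\big\|\,\Big\|_r\le C\Big(\sum_i\big\|\,\|d_i\|\,\big\|_r^2\Big)^{1/2}.$$

Let $\Sigma_m=W_1+\dots+W_m$, with $\Sigma_m=0$ for $m\le0$. Decompose
$$W_i=\sum_{l<j}(\mathbb E_{i-k_l}-\mathbb E_{i-k_{l+1}})W_i+\mathbb E_{i-k_j}W_i.$$
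Along each residue class of $i$ modulo $2^l$, the terms of index $l$ are martingale differences. Their norms have $\mathbb L^r$-norm at most $2\gamma_{k_l}^{1/r}$, because $\|W_i\|\le1$ and $r\ge q$. Hence
$$\max_{m\le2^j}\big\|\,\|\Sigma_m\|\,\big\|_r\le C\sum_{l\le j}2^{(j+l)/2}\gamma_{k_l}^{1/r}.\tag{2.3}$$

Next, $\Phi(\Sigma_i)\le\Phi(\Sigma_{i-1})+\Phi'(\Sigma_{i-1})W_i+(p-1)\|W_i\|^2$, and $\mathbb E\|W_i\|^2\le\gamma_0$. For $i\le n$,
$$\Phi'(\Sigma_{i-1})=\sum_{j:\,2^j<n}\big(\Phi'(\Sigma_{i-2^j})-\Phi'(\Sigma_{i-2^{j+1}})\big).$$
The term of index $j$ is $\mathcal M_{i-k_j}$-measurable. Its norm is at most $2(p-1)$ times that of a sum of at most $2^j$ consecutive $W$'s. Put $c_j=2^j\gamma_{k_j}$. Conditioning, Hölder's inequality and (2.3) give
$$\mathbb E\,\Phi'(\Sigma_{i-1})W_i\le C\sum_{j:\,2^j<n}\ \sum_{l\le j}2^{-(j-l)(1/q-1/2)}c_l^{1/r}c_j^{1/q}\le C\sum_{j:\,2^j<n}c_j,$$
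since $c_l^{1/r}c_j^{1/q}\le c_l+c_j$ and $q<2$. Sum over $i$ and apply (2.2). □

*Proof of Theorem 1.* The first bound is Lemma 2 with $W_i=Z_i$. For the second, take $q=2p/(p+1)$. For any measure $\nu$,
$$\|g\|_{p,\nu}^q\le(|g|_\infty^2)^{\frac{p-1}{p+1}}\|g\|_{1,\nu}^{\frac2{p+1}}\le|g|_\infty^2+\|g\|_{1,\nu}.\tag{2.4}$$
Lemma 1 then gives $\tau_{\mu,p,q}(k)^q\le3\alpha(k)$. □

The third lemma lets the lag depend on $t$. Put $g_{i,j}=\mathbb E_{i-k_j}Z_i$.

**Lemma 3.** *Let $2\le p<\infty$, and suppose that $\alpha(k)\le a_k$ for a rate $(a_k)$. Let $\nu$ be finite, let $j(\cdot)$ be a bounded measurable function with values in the nonnegative integers, and put $m_l=\nu(\{t:j(t)\le l\})$. Then*
$$\mathbb E\Big\|\sum_{i=1}^ng_{i,j(\cdot)}(\cdot)\Big\|_{p,\nu}^2\le Cn\sum_{l\ge0}2^l\bar a_l\,m_l^{2/p}.$$

*Proof.* Suppose first that $\nu$ is a probability and that $j(\cdot)\ge j_0$. Let $W_i(t)=g_{i,j(t)}(t)$ and $k'=k\vee k_{j_0}$. Then
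$$\mathbb E\|\mathbb E_0W_k\|_{1,\nu}\le a_{k'},\qquad|\mathbb E_0W_k|_\infty\le\sup_{m\ge k'}|\mathbb E_{k-m}Z_k|_\infty.$$
By Doob's inequality and Lemma 1, the last supremum has second moment at most $8a_{k'}$. So (2.4) and Lemma 2 bound the left-hand side by
$$Cn\sum_{k\ge0}a_{k\vee k_{j_0}}\le Cn\sum_{l\ge j_0}2^l\bar a_l.$$

In general, let $G_s=\{l:2^{s-1}<m_l\le2^s\}$ for $s\in\mathbb Z$. The sets $\{t:j(t)\in G_s\}$ partition $\mathbb R$ up to a $\nu$-null set, and have measure at most $2^s$. Apply the first step to each of them. Since $2/p\le1$, the left-hand side is at most
$$Cn\sum_{s:\,G_s\neq\emptyset}2^{2s/p}\sum_{l\ge\min G_s}2^l\bar a_l.$$
If $l\ge\min G_s$, then $2^{s-1}<m_l$. Exchanging the sums finishes the proof. □

*Proof of Theorem 2.* For $u>0$ and any finite set $I$ of integers,
$$R(u)^{p/2}M(u)\le A(\mu),\qquad\mathbb E\Big(\sum_{i\in I}Z_i(t)\Big)^2\le2|I|\,R(h(t)).\tag{2.5}$$
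The second bound holds because $|\mathbb EZ_0(t)Z_k(t)|\le a_k\wedge h(t)$.

**Case 1.** By (2.5) and Jensen's inequality, $\mathbb E\|S_n\|_{p,\mu}^p\le(2n)^{p/2}\eta$. This gives (2.1).

**The extreme tails, for $p>2$.** Let $J$ be the least $j$ such that $n\bar a_j\le2^j$, and put $w=2^J/n$. Then $\bar a_J\le w$, and $\bar a_{J-1}>w/2$ if $J\ge1$. Therefore
$$R(u)\ge\frac{nwu}4\quad\text{and}\quad M(u)^{2/p}\le\frac{4\eta^{2/p}}{nwu}\qquad\text{for }0<u\le w.\tag{2.6}$$
Define
$$Y_i(u)=\sup_{t:F(t)\le u}\mathbf 1_{X_i\le t}+\sup_{t:1-F(t)\le u}\mathbf 1_{X_i>t},$$
where an empty supremum is $0$. This is a sum of two indicators of half-lines. Thus $\mathbb EY_i(u)\le2u$, $\mathbb EY_i(u)^2\le4u$, and $\|\mathbb E_0Y_k(u)-\mathbb EY_k(u)\|_1\le2a_k$. Moreover,
$$|Z_i(t)|\le Y_i(u)+u\qquad\text{whenever }h(t)\le u.\tag{2.7}$$
Cut $\{0<h\le w\}$ into the sets $\{u<h\le2u\}$, with $u=2^{-m}w$ and $m\ge1$. By (2.6) and (2.7),
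$$\mathbb E\|S_n\mathbf 1_{h\le w}\|_{p,\mu}\le6n\sum_uuM(u)^{1/p}\le C\sqrt n\,\eta^{1/p}.$$
It remains to prove that
$$\mathbb P\big(\|S_n\|_{p,\nu}>\tfrac12x\sqrt n\,\eta^{1/p}\big)\le Cx^{-1/2},\tag{2.8}$$
where $\nu$ is the restriction of $\mu$ to $\{h>w\}$. Its mass is $M(w)<\infty$.

**Case 2.** Put
$$\theta_j=2^j\sup_{0<u<1}(\bar a_j\wedge u)\psi_{2^j}(u).$$
Use $u^{p/2}M(u)\le A(\mu)$, the monotonicity of $a_k$ and $\psi_k$ in $k$, and $\psi_{2k}\le2^{p/2-1}\psi_k$. Grouping the terms of (1.3) dyadically, we obtain
$$\theta_j\le2^{jp/2}A(\mu),\qquad C^{-1}B(\mu)\le\sum_{j\ge1}\theta_j\le CB(\mu).\tag{2.9}$$
In particular $\sum_{j\ge0}\theta_j\le C\eta$.

For $j<J$ we have $\bar a_j>0$. Define
$$v_j=\inf\{u\ge\bar a_j:\ 2^juM(u)^{2/p}\ge1\},$$
with $\inf\emptyset=\infty$ and $M(\infty)=0$. The sequence $(v_j)$ is nonincreasing. A finite infimum is attained, because $M$ is nonincreasing. Identifying the smaller term in $\psi_{2^j}$ gives
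$$2^j\bar a_jM(v_j)^{2/p}\le\theta_j,\qquad(2^ju)^{p/2}M(u)\le\frac{u\,\theta_j}{\bar a_j}\quad\text{for }\bar a_j\le u<v_j.\tag{2.10}$$
Let $j(t)$ be the number of indices $0\le j<J$ with $h(t)\le v_j$. With $e_{i,j}=g_{i,j}-g_{i,j+1}$ and $S_{n,j}=\sum_{i=1}^ne_{i,j}$, we have
$$S_n(t)=\sum_{i=1}^ng_{i,j(t)}(t)+\sum_{j<j(t)}S_{n,j}(t).\tag{2.11}$$

*The long lags.* In Lemma 3 we have $m_l\le M(v_l)$ for $l<J$. For $l\ge J$ we have $m_l=M(w)$ and $\bar a_l\le w$. By (2.10), (2.2) and (2.5),
$$\mathbb E\Big\|\sum_{i=1}^ng_{i,j(\cdot)}(\cdot)\Big\|_{p,\nu}^2\le Cn\Big(\sum_{l<J}\theta_l+M(w)^{2/p}R(w)\Big)\le Cn\,\eta^{2/p}.\tag{2.12}$$

*A good event common to all $t$.* Let $u=2^mw$ with $m\ge1$, and put $N_j(u)=\sum_{i=1}^n\mathbb E_{i-k_j}Y_i(u)$. Splitting $N_j(u)-N_{j+1}(u)$ into $2^j$ martingales shows that its second moment is at most $2^{j+2}nu$. Hence
$$\mathbb E\max_{j\le J}|N_j(u)-n\mathbb EY_0(u)|\le C\sqrt{2^Jnu}+2n\bar a_J\le Cn\sqrt{uw}.$$
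Let $\Omega_x$ be the event that $N_j(u)\le3xnu$ for all $j\le J$ and all these $u$. Markov's inequality, summed over $m$, gives $\mathbb P(\Omega_x^c)\le C/x$. By (2.7) and $|e_{i,j}|\le1$, on $\Omega_x$ we have
$$\sum_{i=1}^ne_{i,j}(t)^2\le16\,xn\,h(t)\qquad\text{for all }j<J\text{ and all }t\text{ with }h(t)>w.\tag{2.13}$$

*The short lags.* Put $\lambda_j=n^{-1}\sum_{i=1}^n|e_{i,j}|_\infty^2$. This variable does not depend on $t$, and $\mathbb E\lambda_j\le8\bar a_j$ by Lemma 1.

Fix $j<J$ and $t$ with $h=h(t)>w$. Cut $\{1,\dots,n\}$ into consecutive blocks of length $2^j$, the last one possibly shorter. Let $U_b$ and $V_b$ be the sums of $e_{i,j}(t)$ and of $e_{i,j}(t)^2$ over block $b$. Then $U_b^2\le2^jV_b$ and $V_b\le2^j\le nh$. For each parity of $b$, the $U_b$ are martingale differences for the filtration $\mathcal M_{b2^j-k_j}$.

Keep block $b$ if the sum of the earlier $V_{b'}$ of the same parity is at most $16xnh$. This rule is predictable. Let $\tilde S_{n,j}(t)$ be the sum of the kept $U_b$. By (2.13), it equals $S_{n,j}(t)$ on $\Omega_x$. For each parity, the kept $V_b$ sum to at most $n(\lambda_j\wedge17xh)$. By Burkholder's square function inequality [3], the variable $y_j=|\tilde S_{n,j}(t)|/\sqrt{n2^jh}$ satisfies
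$$\mathbb Ey_j^s\le C_s\,x^{s/2}\,\mathbb E\big(1\wedge\tfrac{\lambda_j}h\big)^{s/2}\qquad(s\ge2).\tag{2.14}$$

Take $s_0=1+p/2$ and $s_1=p+1$, so that $2<s_0<p<s_1$. For all nonnegative numbers $y_j$,
$$\Big(\sum_j2^{j/2}y_j\Big)^p\le C\sum_j2^{jp/2}(y_j^{s_0}+y_j^{s_1}).\tag{2.15}$$
Indeed, write the last sum as $L^p$ and put $z_j=2^{j/2}/L$. Then $z_jy_j\le\min(z_j^{1-p/s_0},z_j^{1-p/s_1})$, and these minima have a bounded sum.

From (2.14) and (2.15),
$$\mathbb E\Big\|\sum_{j<j(\cdot)}\tilde S_{n,j}\Big\|_{p,\nu}^p\le Cx^{\frac{p+1}2}n^{\frac p2}\sum_{j<J}\int_{h\le v_j}(2^jh)^{p/2}\,\mathbb E\big(1\wedge\tfrac{\lambda_j}h\big)^{s_0/2}d\mu.$$
By (2.2) and $p>2$, the regions $\{h\le\bar a_j\}$ together contribute at most $2^{p/2}A(\mu)$ to the sum. Cover $\{\bar a_j<h\le v_j\}$ by the sets $\{u<h\le2u\}$, with $u=2^m\bar a_j<v_j$ and $m\ge0$. By (2.10) and $s_0>2$, this region contributes at most
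$$C\frac{\theta_j}{\bar a_j}\,\mathbb E\sum_uu\big(1\wedge\tfrac{\lambda_j}u\big)^{s_0/2}\le C\frac{\theta_j}{\bar a_j}\,\mathbb E\lambda_j\le C\theta_j.$$
The $p$-th moment above is therefore at most $Cx^{(p+1)/2}n^{p/2}\eta$. With (2.11) and (2.12), the probability in (2.8) is at most $C(x^{-2}+x^{-1}+x^{(1-p)/2})$, which proves (2.8).

**Case 3.** Cut $\{1,\dots,n\}$ into blocks of length $m=2^J=nw$. Let $U_b$ now be the sum of the $Z_i$ over block $b$, and put
$$\bar U_b=\mathbb E_{(b-2)m}U_b,\qquad\Delta_b=\mathbb E_{(b-2)m}U_b^2-\mathbb EU_b^2.$$
Note that
$$Z_i(t)Z_l(t)=\mathbf 1_{X_i\vee X_l\le t}-F(t)(\mathbf 1_{X_i\le t}+\mathbf 1_{X_l\le t})+F(t)^2.$$
Apply item 2 of Lemma 1 to $X_i$ and to $X_i\vee X_l$. Since $\alpha_2(m)\le w$, (2.6) gives
$$\sum_b\mathbb E\|\bar U_b\|_{p,\nu}\le CnwM(w)^{1/p}\le C\sqrt n\,\eta^{1/p},$$
$$\sum_b\mathbb E\|\Delta_b\|_{p/2,\nu}\le CnmwM(w)^{2/p}\le Cn\,\eta^{2/p}.$$

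Keep block $b$ if $\sum_{b'\le b}\|\Delta_{b'}\|_{p/2,\nu}\le xn\eta^{2/p}$. This event belongs to $\mathcal M_{(b-2)m}$, and all blocks are kept with probability at least $1-C/x$. The sum $\tilde S$ of the kept $U_b-\bar U_b$ is a sum of two martingales.

At each $t$, apply the martingale Rosenthal inequality [3]. It bounds the $p$-th moment by a constant times the $(p/2)$-th moment of the predictable variation plus the sum of the $p$-th moments of the increments. By (2.5) and $|U_b|\le m$,
$$\mathbb E|\tilde S(t)|^p\le C\,\mathbb E\Big(nR(h(t))+\sum_{b\text{ kept}}|\Delta_b(t)|\Big)^{p/2}+Cm^{p-2}nR(h(t)).$$
On $\{h>w\}$ we have $m^2\le4nR(h)$ by (2.6). Integrating gives $\mathbb E\|\tilde S\|_{p,\nu}^p\le C(xn)^{p/2}\eta$, and (2.8) follows from Markov's inequality. □

## 3. Exact conditions for the central limit theorem

We say that $(X_i)$ *satisfies the CLT in $\mathbb L^p(\mu)$* if $\sqrt n(F_n-F)$ belongs to $\mathbb L^p(\mu)$ almost surely and converges in distribution there to a variable $G$ such that
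$$\mathbb Ee^{i\mu(\varphi G)}=\mathbb Ee^{-\Gamma(\varphi)/2},\qquad\Gamma(\varphi)=\sum_{k\in\mathbb Z}\mathbb E\big(\mu(\varphi Z_0)\,\mu(\varphi Z_k)\,\big|\,\mathcal I\big),\tag{3.1}$$
for every bounded $\varphi$ vanishing outside a set of finite measure. If the sequence is ergodic, $G$ is Gaussian. In the setting of [7], this convergence is equivalent to that of the empirical process indexed by $W_{p',1}(\mu)$, by Lemma 3 of that paper.

In both theorems below, we fix $1\le p<\infty$, a distribution function $F$, a $\sigma$-finite measure $\mu$, and a rate $(a_k)$ in the sense of Definition 2.

**Theorem 3** (one-point coefficients). *The following are equivalent.*

1. *$A(\mu)<\infty$ and, if $p>2$, $B(\mu)<\infty$.*
2. *Every stationary sequence with marginal $F$ and $\alpha(k)\le a_k$ for all $k$ satisfies the CLT in $\mathbb L^p(\mu)$.*
3. *For every stationary ergodic sequence with marginal $F$ and $\beta_1(k)\le a_k$ for all $k$, the sequence $\sqrt nD_{p,n}(\mu)$ is bounded in probability.*

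**Theorem 4** (mixing coefficients). *The following are equivalent.*

1. *$A(\mu)<\infty$.*
2. *Every stationary sequence with marginal $F$ and $\alpha_2(k)\le a_k$ for all $k$ satisfies the CLT in $\mathbb L^p(\mu)$.*
3. *For every stationary sequence with marginal $F$ and $\beta_\infty(k)\le a_k$ for all $k$, the sequence $\sqrt nD_{p,n}(\mu)$ is bounded in probability.*

**Remark 1.** Necessity refers to the whole class: a particular sequence may satisfy the CLT without these conditions. The conditions are unchanged if $a_k$ is replaced by $1\wedge ca_k$ with $c\ge1$.

**Remark 2.** For $p>2$, condition (1.2) implies item 1 of Theorem 3. Indeed $R(h)=\sum_k\int_0^{a_k}\mathbf 1_{h>u}\,du$, so Minkowski's inequality bounds $A(\mu)^{2/p}$ by the series in (1.2). That series also bounds $B(\mu)$, since $(a\wedge u)M(u)^{2/p}\le\int_0^aM^{2/p}$. Theorem 3 thus weakens both the tail condition and the coefficient of [1].

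**Remark 3.** If $\mu$ is finite, then $A(\mu)$ and $B(\mu)$ are finite for every rate. Hence $\sum_k\alpha(k)<\infty$ implies the CLT in $\mathbb L^p(\mu)$ for all $p<\infty$. For comparison, Remark 6 of [7] requires summability of the strong mixing coefficients raised to the power $2/p$ when $p>2$. Theorem 7.2 of Rio (2000) [17] gives uniform convergence when these stronger coefficients are $O(k^{-1-\varepsilon})$.

*Proof of Theorems 3 and 4.* In both theorems, item 2 clearly implies item 3. That item 3 implies item 1 is proved in Section 4. Assume item 1.

**Finite measures.** Let $\nu$ be a probability, $p\ge2$ and $q=2p/(p+1)$. Let $\Pi_m$ be the conditional expectation operators on $\mathbb L^p(\nu)$ associated with finite $\sigma$-algebras increasing to the Borel $\sigma$-algebra. Lemma 2, applied to $(Z_i-\Pi_mZ_i)/2$, gives
$$\sup_n\frac1n\mathbb E\|S_n-\Pi_mS_n\|_{p,\nu}^2\le C\sum_{k\ge0}\mathbb E\|(\mathrm{Id}-\Pi_m)\mathbb E_0Z_k\|_{p,\nu}^q.$$
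Each term tends to $0$ as $m\to\infty$, and is at most $Ca_k$ by (2.4) and Lemma 1. So the series tends to $0$. The operators $\Pi_m$ have finite rank, and $S_n/\sqrt n$ is bounded in probability by Theorem 1. Hence $S_n/\sqrt n$ is tight in $\mathbb L^p(\nu)$. Tightness for $p<2$ follows from the case $p=2$.

**The tails.** Let $\mu_\delta$ be the restriction of $\mu$ to $\{h\le\delta\}$. By (2.5), the restriction of $\mu$ to $\{h>\delta\}$ is finite. By dominated convergence, $A(\mu_\delta)\to0$ as $\delta\to0$. For $p>2$, the $k$-th term of $B(\mu_\delta)$ is at most $k^{p/2-1}A(\mu_\delta)$, so $B(\mu_\delta)\to0$ whenever $B(\mu)<\infty$.

Theorem 2 now shows that $S_n\in\mathbb L^p(\mu)$ almost surely, and that
$$\lim_{\delta\to0}\sup_n\mathbb P(\|S_n\|_{p,\mu_\delta}>\varepsilon\sqrt n)=0\qquad\text{for every }\varepsilon>0.$$
Thus $S_n/\sqrt n$ is tight in $\mathbb L^p(\mu)$.

**The limit.** Let $\xi_0$ be bounded, centered and $\mathcal M_0$-measurable, put $\xi_k=\xi_0\circ T^k$, and suppose that $\sum_k\|\mathbb E_0\xi_k\|_1<\infty$. By Theorem 1 of Dedecker and Rio (2000) [11], $n^{-1/2}\sum_{k=1}^n\xi_k$ converges in distribution to a mixture of centered normal laws with variance $\sum_{k\in\mathbb Z}\mathbb E(\xi_0\xi_k|\mathcal I)$.

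This applies to $\xi_k=\mu(\varphi Z_k)$, since $\|\mathbb E_0\xi_k\|_1\le\mu(|\varphi|)a_k$. Every limit point of $S_n/\sqrt n$ therefore satisfies (3.1), which determines its law. □

## 4. Necessity of the conditions: two examples

The functional $A$ is additive in $\mu$. The functional $B$ is subadditive, because $\psi_k(u)$ is a concave function of $M(u)$ that vanishes at $0$. If one of them is infinite, it is therefore infinite for the restriction of $\mu$ to $\{F\ge1/2\}$ or to $\{F<1/2\}$. Restricting $\mu$ decreases $D_{p,n}(\mu)$, so we assume that $\mu$ is carried by one of these two sets.

Given a stationary sequence $(H_i)$ of standard exponential variables, put $X_i=F^{-1}(e^{-H_i})$ in the first case and $X_i=F^{-1}(1-e^{-H_i})$ in the second. We use the natural filtration. The marginal is $F$, and for each $t$ in the chosen set, almost surely,
$$Z_i(t)=\pm\big(\mathbf 1_{H_i\le y(t)}-h(t)\big),\qquad y(t)=-\log(1-h(t))\in[h(t),2h(t)].$$
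The sign depends only on the chosen set. We shall also use the coupling bound $\beta(\mathcal M,\sigma(Y))\le\mathbb P(Y\ne Y^*)$, valid when $Y^*$ has the law of $Y$ and is independent of $\mathcal M$.

### 4.1. Moving minima

Call a nonincreasing function $N:(0,\infty)\to\{1,2,\dots\}$ *admissible* if $\int_0^\infty(N-1)<\infty$. Take a Poisson process on $\mathbb Z\times(0,\infty)$ whose intensity is the product of counting measure and $dy/N(y)$. A point $(s,y)$ has *height* $y$ and *covers* the times $s,\dots,s+N(y)-1$.

Let $H_i$ be the least height of a point covering $i$. The heights of the points covering $i$ form a unit Poisson process, so $H_i$ is standard exponential. Put
$$s_N(t)^2=\frac14\int_0^{h(t)}N(y)\,dy.$$

**Lemma 4.** *For admissible $N$, the sequence above satisfies $\beta_\infty(k)\le2\,\mathrm{Leb}(N>k)$ for $k\ge1$. Moreover, for $\varepsilon>0$ and any finite $\Lambda$ with $0<\Lambda\le\int s_N^p\,d\mu$,*
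$$\limsup_{n\to\infty}\mathbb P\big((\sqrt nD_{p,n}(\mu))^p<\varepsilon^p\Lambda/2\big)\le2\varepsilon.\tag{4.1}$$

*Proof.* The mean number of points of height at most $y$ covering both $0$ and $k$ is
$$c_k(y)=\int_0^y\big(1-|k|/N(z)\big)_+dz.$$
Replace the points with $s\le0$ by an independent copy. This changes $(H_i)_{i\ge k}$ with probability at most $2c_k(\infty)\le2\,\mathrm{Leb}(N>k)$, which proves the first claim.

These bounds are summable. Hence the sequence is ergodic and, by [11], $S_n(t)/\sqrt n$ is asymptotically normal for each $t$. Since $\mathbb P(H_0>y,H_k>y)=e^{-2y+c_k(y)}$, the limiting variance is, with $y=y(t)$,
$$e^{-2y}\sum_{k\in\mathbb Z}(e^{c_k(y)}-1)\ge e^{-2y}\int_0^yN\ge s_N(t)^2.$$

Choose a probability measure $\pi\le\Lambda^{-1}s_N^p\,\mu$, and put $P_n=\pi(|S_n|\le\varepsilon s_N\sqrt n)$. By dominated convergence, $\limsup\mathbb EP_n\le\varepsilon$. If $P_n\le1/2$, then $(\sqrt nD_{p,n}(\mu))^p\ge\varepsilon^p\Lambda/2$. Markov's inequality gives (4.1). □

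### 4.2. Example 1: the case $A(\mu)=\infty$

Take $N(y)=1+\#\{k\ge1:a_k>2y\}$. Then $\beta_\infty(k)\le a_k$ and $s_N^2\ge R(h)/8$. So $\int s_N^p\,d\mu=\infty$, and (4.1) shows that $\sqrt nD_{p,n}(\mu)\to\infty$ in probability. This completes the proof of Theorem 4, and shows that item 3 of Theorem 3 implies $A(\mu)<\infty$.

### 4.3. Example 2: the case $p>2$, $A(\mu)<\infty$, $B(\mu)=\infty$

The law of $H_k$ does not depend on $N$. If $N$ is random, learning it from the past therefore gives no information, by itself, about a single future variable. We exploit this by making $N$ occasionally very large. Put $d_j=\bar a_j-\bar a_{j+1}$.

**Lemma 5.** *Suppose that $p>2$, $A(\mu)<\infty$ and $B(\mu)=\infty$. For any $\Lambda>0$ and $j_0\ge0$, there are a finite set $\mathcal J$ of integers greater than $j_0$ and a random admissible function $N$, with finitely many possible values, such that*
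$$\mathbb P\Big(\int s_N^p\,d\mu\ge\Lambda\Big)\ge\frac12,\qquad2\,\mathbb E\,\mathrm{Leb}(N>k)\le\sum_{j\in\mathcal J,\ k_j\ge k}d_j\quad(k\ge1).$$

*Proof.* By (2.9), every $\theta_j$ is finite and $\sum_j\theta_j=\infty$. In particular, all $\bar a_j$ are positive. Let $\Psi_j=\sup_{u>\bar a_j}\psi_{2^j}(u)$. This is finite and nondecreasing in $j$. Separating $u\le\bar a_j$ from $u>\bar a_j$ gives
$$\theta_j\le\int\big(2^j(h\wedge\bar a_j)\big)^{p/2}d\mu+2^j\bar a_j\Psi_j.$$
By (2.2), the integrals sum to at most $2^{p/2}A(\mu)$. Since $\bar a_j=\sum_{l\ge j}d_l$, it follows that
$$\infty=\sum_j2^j\bar a_j\Psi_j\le2\sum_l2^ld_l\Psi_l.\tag{4.2}$$

For each $j>j_0$ with $\Psi_j>0$, choose $u_j>\bar a_j$ with $\psi_{2^j}(u_j)\ge\Psi_j/2$, and put
$$u_j'=\min\{u_j,\,2^{-j}M(u_j)^{-2/p}\}.$$
Let $\ell_j$ be independent variables, equal to $u'_j$ with probability $\min\{1,d_j/(2u'_j)\}$ and to $0$ otherwise. Then $\mathbb E\ell_j\le d_j/2$.

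Put $\zeta_j=\int(2^j(h\wedge\ell_j))^{p/2}d\mu$. When $\ell_j=u_j'$,
$$\zeta_j\ge(2^ju_j')^{p/2}M(u_j)=2^ju'_j\,\psi_{2^j}(u_j).$$
The right-hand side is at most $1$, and equals $1$ if $u_j'<u_j$. The latter holds in particular when $d_j\ge2u_j'$. In all cases,
$$\mathbb E(1\wedge\zeta_j)\ge1\wedge(2^{j-2}d_j\Psi_j).$$
By (4.2) and the three-series theorem, $\sum_j\zeta_j=\infty$ almost surely. Choose a finite set $\mathcal J$ of these indices such that $\sum_{j\in\mathcal J}\zeta_j\ge8^{p/2}\Lambda$ with probability at least $1/2$.

Define
$$N(y)=\max\big(\{1\}\cup\{2^j:j\in\mathcal J,\ y<\ell_j\}\big).$$
Then $N(y)\ge\frac12\sum_{j\in\mathcal J}2^j\mathbf 1_{y<\ell_j}$. Since $p>2$, this gives $\int s_N^p\,d\mu\ge8^{-p/2}\sum_{j\in\mathcal J}\zeta_j$. Finally, $\mathrm{Leb}(N>k)\le\sum_{j\in\mathcal J,\,k_j\ge k}\ell_j$. □

A random $N$ destroys ergodicity. We restore it by redrawing $N$ at rare times, separately in successive bands of heights.

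**The parameters.** Start with $y_1=\infty$. Given $y_m$, choose $\delta_m>0$ with $2\delta_m<y_m$. The restriction of $\mu$ to $\{h>\delta_m\}$ is finite, so $B(\mu_{\delta_m})=\infty$ by subadditivity. Apply Lemma 5 to $\mu_{\delta_m}$. This gives a random function $N_m$ and a set $\mathcal J_m$, which we take disjoint from the earlier ones.

Call *model $m$* the process obtained by drawing $N_m$ and then using the construction of Section 4.1. Apply (4.1) conditionally on $N_m$, with $\varepsilon=1/8$. If $\Lambda$ was chosen large enough, there is $n_m\ge m$ such that, in model $m$,
$$\mathbb P\big(\sqrt{n_m}\,D_{p,n_m}(\mu_{\delta_m})\ge m\big)\ge1/3.\tag{4.3}$$
Put $\varepsilon_m=1/(20n_m)$ and choose $0<y_{m+1}<y_m\wedge\varepsilon_m$.

**The process.** Independently for each $m$, cut $\mathbb Z$ into intervals by starting a new interval at each site, independently, with probability $\varepsilon_m$. On each interval, use an independent copy of model $m$. Retain only its points with heights in $(y_{m+1},y_m]$, and let them cover only times in that interval. Let $H_i$ be the least height, over all bands, of a retained point covering $i$.

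One may attach a copy of every model to each site, and use it when an interval of that band starts there. Thus $(H_i)$ is a stationary function of an iid sequence, and it is ergodic.

Let $\mathcal E$ be generated by all the cuts and all the functions $N$. Given $\mathcal E$, the retained points form a Poisson process, and the heights of those covering $i$ form a unit Poisson process on $(0,\infty)$. So $H_i$ is standard exponential and independent of $\mathcal E$.

**The coefficients.** Conditionally on $\mathcal E$, resample the points that cover some time $i\le0$. The resulting $H_k^*$ is standard exponential and independent of $\mathcal E\vee\mathcal M_0$. It equals $H_k$ unless an old or a new point covers both $0$ and $k$. As the sets $\mathcal J_m$ are disjoint,
$$\beta_1(k)\le2\sum_m\mathbb E\,\mathrm{Leb}(N_m>k)\le\sum_{j:\,k_j\ge k}d_j\le a_k\qquad(k\ge1).$$

**Unboundedness.** Compare the process with the copy of model $m$ in use at time $1$. Each of the following events has probability at most $1/20$:

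- a new interval of band $m$ starts in $\{2,\dots,n_m\}$;
- the process has $H_i\le y_{m+1}$ for some $1\le i\le n_m$;
- the copy of the model has $H_i\le y_{m+1}$ for some $1\le i\le n_m$.

Outside these events, the two sequences $(H_i\wedge y_m)_{1\le i\le n_m}$ coincide. Since $y(t)\le2\delta_m<y_m$ on $\{h\le\delta_m\}$, they give the same value of $D_{p,n_m}(\mu_{\delta_m})$. By (4.3),
$$\mathbb P\big(\sqrt{n_m}\,D_{p,n_m}(\mu)\ge m\big)\ge\tfrac13-\tfrac3{20}>\tfrac16\qquad\text{for every }m.$$
Item 3 of Theorem 3 fails, which completes the proof of that theorem. □

## 5. Applications

### 5.1. Geometric and polynomial rates

For $p>2$, the second term in the definition of $\psi_k$ gives
$$B(\mu)\le\int\sum_{k\ge1}(kh)^{p/2-1}(a_k\wedge h)\,d\mu.$$
The integrand is $O(R(h)^{p/2})$ if $a_k=c^k$ with $0<c<1$, or if $a_k=(k+1)^{-\rho}$ with $\rho>p/2$. For these rates, one-point dependence and mixing lead to the same condition. In the geometric case, and for every $1\le p<\infty$, it reads $\int(h|\log h|)^{p/2}d\mu<\infty$. For slower polynomial rates the two conditions differ.

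**Corollary 1.** *Let $1\le p<\infty$, $\rho>1$, $b>0$ and $a_k=(k+1)^{-\rho}$. Suppose that*
$$M(u)^{1/p}\asymp u^{-(\rho-1)/(2\rho)}|\log u|^{-b}\qquad\text{as }u\to0.$$
*The statements of Theorem 4 hold if and only if $b>1/p$. Those of Theorem 3 hold if and only if $b>1/\min(p,2\rho)$.*

*Proof.* We have $R(u)\asymp u^{1-1/\rho}$. By Fubini's theorem, $A(\mu)<\infty$ if and only if $\int_0^{1/2}|\log u|^{-bp}\,du/u<\infty$, that is, $bp>1$.

Let $p>2$. In the $k$-th term of (1.3), write $u=(z/k)^\rho$ and $L=(\log k)^{2b}$. The range $z\le1$ contributes $O(k^{-1}L^{-p/2})$, and the range $z\ge\sqrt k$ contributes $O(k^{-(\rho+1)/2})$. For $1\le z\le\sqrt k$,
$$(a_k\wedge u)\psi_k(u)\asymp\frac{z^{1-\rho}}{kL}\Big(1\wedge\frac zL\Big)^{p/2-1}.$$
For large $k$, this expression is largest at $z=1$ if $p\le2\rho$, and at $z=L$ otherwise. The $k$-th term is therefore of order $k^{-1}(\log k)^{-b\min(p,2\rho)}$. □

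### 5.2. Iterates of intermittent maps

For $0<\gamma<1/2$, let $f(x)=x(1+2^\gamma x^\gamma)$ on $[0,1/2]$ and $f(x)=2x-1$ on $(1/2,1]$. This map has an ergodic invariant probability whose density is of order $t^{-\gamma}$. Under it, $(f,\dots,f^n)$ has the law of $(X_n,\dots,X_1)$, where $(X_i)$ is the stationary Markov chain associated with the Perron–Frobenius operator. Dedecker, Gouëzel and Merlevède (2010) [6] proved that this chain satisfies $\alpha(k)=O(k^{-\rho})$ with $\rho=(1-\gamma)/\gamma$.

Consider the weight, singular at the neutral fixed point,
$$\mu(dt)=t^{-1-p(1/2-\gamma)}|\log t|^{-bp}\,\mathbf 1_{0<t\le1/2}\,dt.$$
Since $h(t)\asymp t^{1-\gamma}$ on $(0,1/2]$, the function $M$ has the form required in Corollary 1. Hence, for the iterates of $f$ and $1\le p<\infty$, the sequence $\sqrt n(F_n-F)$ converges in distribution in $\mathbb L^p(\mu)$ to a Gaussian variable as soon as
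$$b>\max\Big(\frac1p,\ \frac\gamma{2(1-\gamma)}\Big).$$
For every $p>2$, this improves on the requirement $b>1/2$ given by (1.2). We do not claim that it is necessary for this particular system.

## 6. Appendix: proof of Lemma 1

**Item 1.** We adapt the classical comparison between the Kolmogorov and $\mathbb L^1$ distances. Write $K=F_{Y|\mathcal M}$ and $x_s=F_Y^{-1}(s)$.

If $F_Y(t)<s<K(t)$, then $x_s>t$ and $F_Y(x_s-)\le s$, so $g(x_s-)\ge K(t)-s$. If $K(t)<s<F_Y(t)$, then $x_s\le t$ and $F_Y(x_s)\ge s$, so $-g(x_s)\ge s-K(t)$. Integrating in $s$ gives
$$\tfrac12|g|_\infty^2\le\int_0^1\big((g(x_s-))_++(-g(x_s))_+\big)ds.$$
The variables $g(x_s-)$ and $g(x_s)$ are centered, and their $\mathbb L^1$-norms are at most $\sup_t\mathbb E|g(t)|$. Each positive part thus has mean at most half of this supremum, and item 1 follows.

**Item 2.** We may assume that $\nu$ is a probability and that $s\ge2$. Let $q_\nu$ be the generalized inverse of its distribution function, and put $\zeta(v)=\mathbf 1_{Y\le q_\nu(v)}$ for $0<v<1$. Then $\|g\|_{s,\nu}$ is the $\mathbb L^s(0,1)$-norm of $\mathbb E(\zeta|\mathcal M)-\mathbb E\zeta$.

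Fix $1/2-1/s<\kappa<1/2$, and let $\mathbb H$ be the Hilbert space with norm given by
$$\|\zeta\|_{\mathbb H}^2=\sum_{l\in\mathbb Z}(1+|l|)^{2\kappa}|\hat\zeta(l)|^2.$$
By the Hausdorff–Young and Hölder inequalities, $\mathbb H$ embeds continuously in $\mathbb L^s(0,1)$. Since $\zeta$ is the indicator of an interval, $|\hat\zeta(l)|\le1/(1\vee|l|)$, and so $\|\zeta\|_{\mathbb H}\le C_s$.

The covariance inequality of Dehling and Philipp (1982) [12] states that, for variables $\zeta_1,\zeta_2$ in the unit ball of a separable Hilbert space, $|\mathbb E\langle\zeta_1,\zeta_2\rangle-\langle\mathbb E\zeta_1,\mathbb E\zeta_2\rangle|$ is at most a universal constant times their strong mixing coefficient. Apply it to $\zeta/C_s$ and to the $\mathcal M$-measurable unit vector in the direction of $\mathbb E(\zeta|\mathcal M)-\mathbb E\zeta$, taken to be $0$ when this difference vanishes. We obtain
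$$\mathbb E\|\mathbb E(\zeta|\mathcal M)-\mathbb E\zeta\|_{\mathbb H}\le C_s\sup_{E\in\sigma(Y)}\|\mathbb P(E|\mathcal M)-\mathbb P(E)\|_1.$$
The embedding gives item 2. □
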